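# How Many Steps Does Categorical Schrödinger Bridge Matching Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Categorical Schrödinger Bridge Matching (CSBM) computes Schrödinger Bridges (SB) on $\mathbb S^D$ by discrete-time Iterative Markovian Fitting (D-IMF). D-IMF converges for any number $N\ge1$ of intermediate steps. CSBM, however, factorizes each transition over the $D$ tokens, which is usually viewed as a loss of accuracy that a moderately larger $N$ removes. We prove that CSBM needs $N=e^{\Theta(D)}$ in the worst case, even with perfect training and unlimited iterations. This holds for the uniform reference at every alphabet size and noise level. With fewer steps, CSBM can move from the independent coupling to the *most expensive* coupling while matching both marginals up to exponentially small error. It can also collapse when initialized at the exact SB. Factorized models themselves are not the obstacle. With a reference that moves one token at a time, the same algorithm converges using $2D$ transitions. Moreover, every SB is approximated by a chain of only $O(\log D)$ factorized transitions on $\mathbb S^D$.

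## 1. Introduction

Iterative Markovian Fitting (Peluchetti, 2023; Shi et al., 2023) solves the SB problem through a sequence of regression tasks. Ksenofontov & Korotin (2025) showed that its discrete-time version (Gushchin et al., 2024) converges on finite spaces already for $N=1$, and built CSBM on this fact.

A transition matrix on $\mathbb S^D$ is too large to model, so CSBM updates tokens independently given the current state. Its authors identify this as a limitation and report artifacts that weaken as $N$ grows. Their convergence theorem does not cover the factorized procedure. We determine how large $N$ must be for that procedure to find the bridge. Our **contributions** are:

- **Lower bound.** Factorization adds a systematic drift to the iteration. Unless $N$ is exponential in $D$, this drift can decide the outcome (Theorem 3.1).
- **Upper bound.** Exponentially many steps suffice for all marginals (Theorem 3.2).
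- **Remedies.** A different reference with the same static SB needs only $2D$ transitions (Theorem 3.4). For representing the SB, $O(\log D)$ suffice (Theorem 3.5).

**Notations.** Let $\mathbb S=\{0,\dots,S-1\}$ with $S\ge2$, and $\mathcal X=\mathbb S^D$. Put $h=1/(N+1)$ and $t_n=nh$, and write $Z_n$ for the state at time $t_n$. The set of couplings of $p_0,p_1$ is $\Pi(p_0,p_1)$. A kernel is *factorized* if each of its rows is a product distribution. Unless stated otherwise, constants $c,C>0$ depend only on $S$ and the noise parameter $\kappa$ below.

## 2. Background and Related Works

We recall the SB problem (§2.1), D-IMF (§2.2) and CSBM (§2.3). We then review known guarantees (§2.4) and state our question (§2.5).

### 2.1. The Static Schrödinger Bridge Problem

Fix $\kappa\in(0,1)$. The uniform reference acts on each token independently through
$$K_t(a,b)=\kappa^t\,\mathbf 1_{a=b}+(1-\kappa^t)/S .$$
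We use the same symbol for the product kernel on $\mathcal X$. Set $K=K_1$ and $\rho=K(0,0)/K(0,1)>1$. One step of the reference is $K_h$, so the stochasticity parameter of CSBM is $(1-\kappa^h)(S-1)/S$. Fixing $\kappa$ keeps the problem unchanged as $N$ varies.

The static SB $q^*$ minimizes
$$J(\pi)=\sum_{x,y}\pi(x,y)\log\frac{\pi(x,y)}{K(x,y)}$$
over $\Pi(p_0,p_1)$. This is entropic optimal transport with the Hamming cost. The solution is the unique coupling of the form $f(x)K(x,y)g(y)$, and $J(\pi)-J(q^*)=\mathrm{KL}(\pi\|q^*)$ on $\Pi(p_0,p_1)$ (Csiszár, 1975; Léonard, 2013).

### 2.2. The D-IMF Procedure

For a coupling $\pi$, the reciprocal process $r^\pi$ draws $(X,Y)\sim\pi$ and joins them by a reference bridge. The bridge to $y$ has the factorized transitions
$$B_n^y(z,z')=\frac{K_h(z,z')K_{1-t_{n+1}}(z',y)}{K_{1-t_n}(z,y)}.$$
The Markovian projection of $r^\pi$ has transitions
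$$M_n^\pi(z,\cdot)=\sum_y r^\pi(Y=y\mid Z_n=z)\,B_n^y(z,\cdot),\qquad 0\le n\le N.$$
It preserves the law of each pair $(Z_n,Z_{n+1})$. D-IMF replaces $\pi$ by the endpoint law of this chain and repeats.

### 2.3. Factorization and CSBM

Let $F_n^\pi(z,\cdot)$ be the product of the one-token marginals of $M_n^\pi(z,\cdot)$. This kernel minimizes the KL training loss among factorized kernels. The CSBM parameterization attains it by predicting the posterior of each token of $Y$.

CSBM with infinite data and exact optimization is therefore the following iteration, started at $q^0\in\Pi(p_0,p_1)$.

- For even $l$, set $q^{l+1}(x,y)=p_0(x)\,[F_0^{q^l}\cdots F_N^{q^l}](x,y)$.
- For odd $l$, do the same with time reversed, starting from $p_1$.

Throughout, "CSBM" means this iteration. It is well defined because each half-step gives positive mass to every point in the support of its target marginal.

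### 2.4. Known Guarantees

**Exact projections.** Sokolov & Korotin (2025) prove geometric convergence of D-IMF on finite spaces, and Gentiloni Silveri et al. (2025) obtain rates in continuous spaces. Kholkin et al. (2024) analyze the bidirectional scheme. These results assume unfactorized projections. Aramayo Carrasco et al. (2025) evaluate CSBM empirically against known bridges.

**A single generative pass.** Discretization and factorization errors of discrete diffusions and flows have been studied extensively (Pham et al., 2026; Wainwright, 2026; Secchi & Zanella, 2026). Such bounds do not describe repeated training on the model's own pairs.

**Ideas that we build on.** Interpolations that never meet give non-optimal fixed points of rectified flow (Hertrich et al., 2025). Our examples use a similar separation; the new ingredient is the drift caused by factorization. Theorem 3.5 uses soft covering (Wyner, 1975). Auxiliary latent variables are a known way around factorization (Peng et al., 2026), but our construction has none.

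### 2.5. Object of Study

Let $N^*(D)$ be the least $N$ such that, for all $p_0,p_1$ on $\mathbb S^D$, CSBM started at $p_0\otimes p_1$ satisfies
$$\limsup_{l\to\infty}\mathrm{TV}(q^l,q^*)\le\tfrac12 .$$
We determine the order of $\log N^*(D)$.

| Task | Transitions | Number of steps | Source |
|---|---|---|---|
| D-IMF | unrestricted | $N=1$ suffices | Ksenofontov & Korotin (2025) |
| CSBM, uniform reference | factorized | $e^{\Theta(D)}$ | Corollary 3.3 |
| CSBM, sweeping reference | factorized | $2D$ suffice | Theorem 3.4 |
| Representing the SB | factorized | $O(\log D)$ suffice | Theorem 3.5 |

*Table 1. Steps needed for the same static SB problem.*

## 3. The Step Complexity of CSBM

We give the matching bounds in §3.1 and the remedies in §3.2. The proofs are in Appendix B.

### 3.1. Theoretical Results

> **Theorem 3.1 (Failure of CSBM below exponentially many steps).** Fix $S\ge2$, $\kappa\in(0,1)$ and $\delta\in(0,1)$. There are $c,C>0$, depending only on these, such that for all large $D$ there are two instances, each with a deterministic coupling $q^\dagger\in\Pi(p_0,p_1)$:
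>
> **(a)** The marginals are uniform on two words each, and $q^0=p_0\otimes p_1$. The coupling $q^\dagger$ *maximizes* the expected Hamming cost, and $\mathrm{TV}(q^\dagger,q^*)\ge1-e^{-cD}$.
>
> **(b)** The initialization is $q^0=q^*$, and $\mathrm{TV}(q^\dagger,q^*)\ge1-\delta$.
>
> In both instances, for every $N$ with $CD\le N\le e^{cD}$ and every $l\ge0$,
> $$\mathrm{TV}(q^l,q^\dagger)\le e^{-c\,lD/N}+e^{-cD}.$$
> Both marginals of every $q^l$ are within $e^{-cD}$ of $p_0,p_1$ in total variation.

The failure takes $O(N/D)$ iterations, so a larger $N$ in this range only postpones it. No test based on polynomially many unpaired outputs can detect it. The theorem also holds with marginals of full support (Remark B.3).

**Theorem 3.2 (Convergence with exponentially many steps).** For all $p_0,p_1$, all $q^0\in\Pi(p_0,p_1)$ and all $N$, the CSBM iterates satisfy
$$\mathrm{TV}(q^l,q^*)\le e^{CD}N^{-1/32}\qquad\text{for }l\ge e^{CD}N^{1/4}.$$

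**Corollary 3.3 (Step complexity).** For all large $D$, we have $e^{cD}\le N^*(D)\le e^{CD}$.

### 3.2. Practical Consequences

**3.2.1. Changing the reference process.** Define the *sweeping reference* as follows. It visits the tokens in the order $1,\dots,D,1,\dots,D$. At each visit it applies $K_{1/2}$ to that token and leaves the others fixed. Its endpoint kernel is $K$, so $q^*$ is unchanged. Its bridges are explicit, and CSBM can use it with the same network and loss.

**Theorem 3.4 (Exact CSBM with $2D$ transitions).** With the sweeping reference, for all $p_0,p_1$ and $q^0\in\Pi(p_0,p_1)$, every CSBM iterate lies in $\Pi(p_0,p_1)$ and $\mathrm{KL}(q^l\|q^*)\downarrow0$.

This reference lacks full support on paths, so Theorem 3.1 of Ksenofontov & Korotin (2025) does not apply to it directly.

**3.2.2. What factorized chains can represent.** If the intermediate states may be chosen freely, far fewer steps are needed.

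**Theorem 3.5 (Logarithmically many factorized transitions).** For all $p_0,p_1$ and $\delta\in(0,\frac12)$, there are $L\le C\log(D/\delta)$ factorized kernels $Q_1,\dots,Q_L$ on $\mathbb S^D$ such that, for every $x$ in the support of $p_0$,
$$\mathrm{TV}\big([Q_1\cdots Q_L](x,\cdot),\,q^*(\cdot|x)\big)\le\delta .$$

The chain has no extra tokens or symbols and does not keep a copy of $x$. It makes room for its randomness by compressing the midpoint of the bridge.

## 4. An Illustration of the Mechanism

The following simplified calculation explains Theorem 3.1. It is not used in the proofs.

Suppose that $m$ tokens either all stay put, with probability $1-w$, or each jump at rate one toward a distant target, with probability $w$. A single jump then reveals the distant target. Put $\varepsilon=mh$. The exact transition has no jump with probability $1-w+we^{-\varepsilon}$. The factorized transition has no jump with probability about $e^{-w\varepsilon}$, which is smaller by convexity.

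Each pass therefore shifts mass of order $\varepsilon$ toward the *more distant* target. The next pass trains on these pairs and adds its own shift. If two sources make opposite errors, the marginals stay correct, so restarting from $p_0$ or $p_1$ repairs nothing.

The Markovian projection corrects a coupling only where different bridges meet. In our examples they meet with probability $e^{-\Omega(D)}$. The bias, of order $D/N$, dominates until $N$ is exponential.

## References

- Aramayo Carrasco, X., Ksenofontov, G., Leonov, A., Koshelev, I., Korotin, A. Entering the era of discrete diffusion models: A benchmark for Schrödinger bridges and entropic optimal transport. arXiv:2509.23348, 2025.
- Csiszár, I. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975.
- Gentiloni Silveri, M., Conforti, G., Durmus, A. Exponential convergence guarantees for Iterative Markovian Fitting. arXiv:2510.20871, 2025.
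- Gushchin, N., Selikhanovych, D., Kholkin, S., Burnaev, E., Korotin, A. Adversarial Schrödinger bridge matching. *NeurIPS*, 2024.
- Hertrich, J., Chambolle, A., Delon, J. On the relation between rectified flows and optimal transport. *NeurIPS*, 2025.
- Kholkin, S., et al. Diffusion & adversarial Schrödinger bridges via iterative proportional Markovian fitting. arXiv:2410.02601, 2024.
- Ksenofontov, G., Korotin, A. Categorical Schrödinger bridge matching. *ICML*, 2025. arXiv:2502.01416.
- Léonard, C. A survey of the Schrödinger problem and some of its connections with optimal transport. arXiv:1308.0215, 2013.
- Peluchetti, S. Diffusion bridge mixture transports, Schrödinger bridge problems and generative modeling. *JMLR*, 2023.
- Peng, F. Z., Bose, A. J., Zhang, A. R., Tong, A. Coupling models for one-step discrete generation. arXiv:2605.07193, 2026.
- Pham, L.-T.-N., Conforti, G., Ren, Z., Durmus, A. Convergence guarantees of discrete flow matching. arXiv:2605.08882, 2026.
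- Secchi, C., Zanella, G. Schedule optimization for tau-leaping in masked discrete diffusion. arXiv:2609.21960, 2026.
- Shi, Y., De Bortoli, V., Campbell, A., Doucet, A. Diffusion Schrödinger bridge matching. *NeurIPS*, 2023.
- Sokolov, K., Korotin, A. Exponential convergence rate for Iterative Markovian Fitting. arXiv:2508.02770, 2025.
- Wainwright, M. J. The information geometry of product-reference discrete diffusion: Interaction growth complexity and optimal scheduling. arXiv:2608.28949, 2026.
- Wyner, A. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 1975.

## A. Limitations

The lower bound is a worst-case statement about exact training, and its constants are not optimized. It does not show that a few CSBM iterations fail on natural data. Theorem 3.4 removes the bias but gives no polynomial bound on the number of outer iterations. Theorem 3.5 is an existence result: its kernels need not be efficiently computable, and we do not prove that $\log D$ steps are necessary.

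## B. Proofs

We use two elementary facts.

- **(P)** For a product of instances on disjoint sets of tokens, with product initialization, the CSBM iterates are the products of the separate iterates. In particular, we may pad an instance with tokens that are constant under both marginals.
- **(B)** If $t_{n+1}\le\bar t<1$, then under $B_n^y$ each token moves to each other symbol with probability between $h/C$ and $Ch$, where $C=C(S,\kappa,\bar t)$.

### B.1. Two Lemmas

Write $s(\ell)=e^\ell/(1+e^\ell)$ and identify $w=s(\ell)$. Consider a finite list of pairs $(a_i,R_i)$ with $R_i>0$ and $a_i(R_i-1)>0$. Put $\lambda_i=\log R_i$ and $w_i=s(\ell+\lambda_i)$, and define
$$Af(\ell)=\sum_i a_i\,[f(\ell+\lambda_i)-f(\ell)],$$
$$G\varphi(w)=\sum_i a_i\Big(w+\frac1{R_i-1}\Big)\big[\varphi(w_i)-\varphi(w)-\varphi'(w)(w_i-w)\big].$$
In the application, $G$ generates the exact posterior, and $-w(1-w)A^2s$ is proportional to the bias from factorization.

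**Lemma B.1 (Test function).** Suppose some $R_i>1$. There are $c>0$, $w_0\in[\frac12,1)$ and $\varphi\in C^\infty[0,1]$, depending on the list, such that $\varphi(0)=\varphi(1)=0$ and
$$G\varphi-w(1-w)A^2s\ge c\,w^2(1-w)^2\quad\text{on }(0,1),\tag{1}$$
$$\varphi(w)\ge c(1-w)\quad\text{on }[w_0,1].\tag{2}$$
If all $R_i>1$, one can take $w_0=\frac12$.

*Proof.* Let $u_R=1+(R-1)w$ and $\psi_R=w(1-w)/u_R$. Since $w_i-w=(R_i-1)\psi_{R_i}$, we have $As\ge cw(1-w)$. We claim that
$$G\psi_R=-\psi_R\cdot As(\ell+\log R).\tag{3}$$
With $v=e^\ell$ we have $\psi_R=v/((1+v)(1+Rv))$. The $i$-th term of $G\psi_R$, divided by $a_i\psi_R$, is
$$\frac1{R_i-1}\Big[\frac{R_i(1+Rv)}{1+RR_iv}-\frac{1+R_iv}{1+v}\Big]-\Big[1-\frac v{1+v}-\frac{Rv}{1+Rv}\Big]=\frac{Rv}{1+Rv}-\frac{RR_iv}{1+RR_iv}.$$
This proves (3).

Take $\varphi=\sum_ia_i(\alpha_i\psi_1-\beta_i\psi_{R_i})$, with coefficients to be chosen. Then
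$$\frac{\varphi}{w(1-w)}=\sum_ia_i\Big(\alpha_i-\frac{\beta_i}{u_{R_i}}\Big),\tag{4}$$
$$\frac{G\varphi}{w(1-w)}-A^2s=\sum_ia_i\Big[(1-\alpha_i)As(\ell)-\Big(1-\frac{\beta_i}{u_{R_i}}\Big)As(\ell+\lambda_i)\Big].\tag{5}$$

*Case 1: all $R_i>1$.* The ratio $s'(\ell+\lambda_i)/s'(\ell)=R_i/u_{R_i}^2$ decreases in $\ell$. Also, $As(\ell)$ is a positive combination of integrals of $s'(\ell+p)$ over $p\ge0$. Hence
$$As(\ell+\lambda_i)\le (R_i/u_{R_i}^2)\,As(\ell).$$
Set
$$d_i=\Big(\frac{R_i-1}{R_i+1}\Big)^2,\qquad\beta_i=\frac{R_i+1}3,\qquad\alpha_i=\frac23+\frac{d_i}6.$$
The maximum of $(1-\beta_i/u)R_i/u^2$ over $u>0$ is attained at $u=3\beta_i/2$ and equals $(1-d_i)/3$. So the $i$-th bracket in (5) is at least $(d_i/6)As(\ell)$, which gives (1). For $w\ge\frac12$ we have $\beta_i/u_{R_i}\le\frac23$, so (4) gives (2).

*Case 2: the general case.* If $R_i<1$, take $\alpha_i=1$ and $\beta_i=R_i$. Since $a_i<0$ and $u_{R_i}\ge R_i$, the $i$-th term of (5) is nonnegative. The $i$-th term of (4) vanishes at $w=1$.

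If $R_i>1$, note that $As(\ell+\lambda_i)/As(\ell)\to1/R_i$ as $\ell\to\infty$. Choose $\ell_i$ beyond which this ratio is at most $R_i^{-1/2}$. Let $\beta_i<R_i$ be the value of $u_{R_i}$ at $\ell_i$, and set
$$d_i=1-\beta_i/R_i,\qquad \alpha_i=1-d_iR_i^{-1/4}.$$
The $i$-th bracket in (5) is then at least $d_i(R_i^{-1/4}-R_i^{-1/2})As(\ell)$, which gives (1). The $i$-th term of (4) is positive at $w=1$, so (2) holds for $w_0$ close to one. ∎

**Lemma B.2 (Rare events remain rare).** Consider at most $5m$ tokens and times up to $\bar t<1$, and let $\varepsilon=mh$ be small enough. Run the chains with kernels $F_n^\pi$ and $M_n^\pi$, where the initial law of the first is at most twice that of the second. Every path functional $0\le f\le1$ satisfies
$$\mathbb E_Ff\le\big(2e^{C\varepsilon m}\,\mathbb E_Mf\big)^{1/2},\qquad C=C(S,\kappa,\bar t).$$

*Proof.* Fix a state and apply (B). If at most one token moves, the ratio of the two transition probabilities is $1+O(\varepsilon)$, because the one-token marginals agree. If $i\ge2$ tokens move, the ratio is at most $C^i$, and these outcomes have total probability at most $(C\varepsilon)^i$.

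Thus the one-step $\chi^2$-divergence is $O(\varepsilon^2)$ at every state. The second moment of the path likelihood ratio is at most $2(1+C\varepsilon^2)^{N+1}\le2e^{C\varepsilon m}$. Apply Cauchy–Schwarz. ∎

### B.2. Proof of Theorem 3.1

**The instances.** Write $[b]_k$ for the symbol $b$ repeated $k$ times. For $b\in\{0,1\}$ define
$$x^b=\big([b]_{k_0},\ [b]_{2k},\ [0]_k[1]_k\big),\qquad y^b=\big([b]_{k_0},\ [0]_k[1]_k,\ [b]_{2k}\big).$$
We call the three blocks the *content*, the *source tag* and the *target tag*. Let $p_0$ be uniform on $\{x^0,x^1\}$ and $p_1$ uniform on $\{y^0,y^1\}$.

The *near* matching $x^b\mapsto y^b$ has Hamming cost $2k$. The *far* matching $x^b\mapsto y^{1-b}$ has cost $2k+k_0$. Every coupling is a mixture of the two, and $q^*$ gives the near matching weight $\rho^{k_0}/(1+\rho^{k_0})$.

- For (a), take $k_0=m$ and $k=\lceil\tau m\rceil$, with $\tau$ a small constant. Call the far matching *favoured*.
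- For (b), take $k=m$ and let $k_0$ be a constant fixed below. Call the near matching favoured.

For large $m$ there are at most $5m$ tokens. The two targets differ on a set $T$ of at least $m$ tokens. Let $\pi_w$ give weight $w$ to the favoured matching and $1-w$ to the other.

The instance has two symmetries. The *flip* exchanges the symbols $0,1$ and the two halves of each tag. Every iterate is flip invariant. Exchanging the two tags and reversing time turns a backward half-step into a forward one, so it suffices to study forward half-steps.

**The list for Lemma B.1.** Let $y^+$ be the favoured target of $x^0$, and $y^-$ the other target. Put $\nu=-(\log\kappa)/S$. Consider a token $j\in T$ that currently equals $y_j^-$. Up to a factor $1+O(t_n+h)$, it moves to a given other symbol $b$ with probability

- $h\nu/\rho$ under the bridge to $y^-$;
- $h\nu\rho$ under the bridge to $y^+$, if $b=y_j^+$;
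- $h\nu$ under the bridge to $y^+$, otherwise.

So the ratio of the two probabilities is $R_b\in\{\rho^2,\rho\}$, and their difference is $ha_b$ with $a_b=\nu(R_b-1)/\rho$. A token that currently equals $y_j^+$ has the pairs $(-a_b,1/R_b)$ instead.

For (a), use the list of the $S-1$ pairs $(a_b,R_b)$. It describes the $m$ content tokens at time zero. For (b), use both lists, which describe the two halves of the target tag. Let $\varphi$ and $w_0$ come from Lemma B.1. In (a), $w_0=\frac12$. In (b), fix $k_0$ so that $w^*:=\rho^{k_0}/(1+\rho^{k_0})>w_0$.

**Order of constants.** Put $\varepsilon=mh$. Choose $t_+<1$ such that, at all times $t\ge t_+$, every one-token bridge equals its endpoint with probability at least $\frac34$. Next choose $\tau$ small, and then $t_-\le\tau$ small in terms of $\tau$. Let $n_\pm$ be the first index with $t_n\ge t_\pm$.

Finally assume $\varepsilon\le\eta$ and $N\le e^{cm}$, with $\eta,c$ chosen last and $m$ large. A quantity is *negligible* if it is at most $e^{-c'm}$, where $c'>0$ does not depend on $\eta$ or $c$. For small $\eta,c$, negligibility survives multiplication by $Nm$ and an application of Lemma B.2. We use these operations a bounded number of times.

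**Inductive claim.** Let $\pi$ be flip invariant with second marginal $p_1$. Suppose it gives mass at most $e^{-m/30}$ outside the four pairs $(x^b,y^{b'})$, and that its conditional law on these pairs is $\pi_w$ with $w\ge w_0$. We show that a forward half-step gives mass at most $e^{-m/25}$ outside the four pairs, and that its new weight satisfies
$$w_{\rm new}\ge w+c_1\varepsilon(1-w)-e^{-c_2m},\tag{6}$$
where $c_1,c_2>0$ do not depend on $\eta,c$.

**Step 1: the chain ends at a valid target.** Let $\hat y(z)$ be the target that agrees with $z$ on more tokens of $T$. By Hoeffding's inequality, whatever the source,
$$r^\pi\big(\hat y(Z_n)\ne Y\big)\le e^{-m/8}\qquad(n\ge n_+).$$
Comparing both kernels with $B_n^{\hat y(z)}$ gives
$$\mathrm{TV}\big(M_n^\pi(z,\cdot),F_n^\pi(z,\cdot)\big)\le(5m+1)\,r^\pi\big(Y\ne\hat y(z)\mid Z_n=z\big).$$
Start from the first marginal of $\pi$, use $M_n^\pi$ until time $n_+$, and use $F_n^\pi$ afterwards. Couple this chain with the Markovian projection, whose consecutive pairs have the same laws as under $r^\pi$. A union bound gives
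$$\mathbb P\big(Z_{N+1}\ne\hat y(Z_{n_+})\big)\le(N+1)(5m+3)e^{-m/8}\le e^{-m/10}.$$
Apply Lemma B.2 to the conditional probability of this event given $Z_{n_+}$. For the CSBM chain started from $p_0$ we obtain
$$\mathbb P\big(Z_{N+1}\ne\hat y(Z_{n_+})\big)\le e^{-m/25}.\tag{7}$$
This proves the first part of the claim.

**Step 2: reduction to one source.** Let $\pi^0$ be $\pi_w$ conditioned on $X=x^0$. The process $r^{\pi^0}$ has a single source, so it is Markov, with kernels $M_n^{\pi^0}$.

The one-token bridges $0\to0$ and $1\to0$ have different marginals at every time $t<1$. By compactness, they differ by a fixed amount on $[0,t_+]$. Hence, for $n<n_+$, a test on the source tag recovers $X$ from $Z_n$ with negligible error under $r^{\pi_w}$.

Restrict the law of $(Z_n,Z_{n+1})$ under $r^\pi$ to the event that this test returns $x^0$. The result differs negligibly in $\ell^1$ from half the law of the same pair under $r^{\pi^0}$. For nonnegative measures $a,b$ on pairs,
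$$\sum_za(z)\,\|a(\cdot|z)-b(\cdot|z)\|_1\le2\|a-b\|_1 .$$
Therefore $\mathrm{TV}(M_n^\pi(Z_n,\cdot),M_n^{\pi^0}(Z_n,\cdot))$ has negligible mean under $r^{\pi^0}$. By Lemma B.2, the same holds under the chain $F^{\pi^0}$.

Factorization increases this distance by a factor of at most $5m$. Summing over $n$, the chains $F^\pi$ and $F^{\pi^0}$ started at $x^0$ can be coupled until time $n_+$ with negligible failure probability.

**Step 3: the target is chosen early.** Let $W_n=r^{\pi^0}(Y=y^+\mid Z_n)$, regarded as a function of the state. Thus $W_0=w$.

At time $t_{n_-}$, the bridges from $x^0$ to $y^+$ and to $y^-$ differ by a fixed amount on each token of $T$. Their Bhattacharyya coefficient is therefore negligible. Consequently, under $r^{\pi^0}$, both
$$W_{n_-}(1-W_{n_-})\qquad\text{and}\qquad\big|W_{n_-}-\mathbf 1\{\hat y(Z_{n_+})=y^+\}\big|\tag{8}$$
have negligible mean.

Let $\sigma$ be the first time at which more than $\tau m$ tokens have moved. Given $Y$, tokens move by time $t_{n_-}$ independently, each with probability $O(t_-)$. So $\mathbb P(\sigma\le n_-)$ is negligible once $t_-$ is small. Lemma B.2 transfers these three statements to the chain $F^{\pi^0}$.

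**Step 4: a submartingale.** Put $\Psi(w)=w+\frac\varepsilon2\varphi(w)$. We show that $\Psi(W_n)$ is a submartingale under $F^{\pi^0}$ up to time $n_-\wedge\sigma$. This is trivial if $W_0=1$.

Fix a state before that time, and within this step write $w=s(\ell)$ for its posterior. Let $P^\pm=\bigotimes_jP_j^\pm$ be the bridge transitions to $y^\pm$, and let $\Delta_j=P_j^+-P_j^-$. Define
$$F_v=\bigotimes_j(P_j^-+v\Delta_j),\qquad M=wF_1+(1-w)F_0 .$$
The factorized transition is $F_w$ and the exact one is $M$. The next posterior is
$$W'=s\Big(\ell+\sum_j\log\frac{P_j^+}{P_j^-}(Z_{n+1,j})\Big).$$
Tokens outside $T$ do not contribute. Up to $O(\tau m)$ exceptions, $T$ contains $m$ tokens of each type in our list, and their parameters match the list up to $O(\tau+h)$. Put $\omega=\tau+\varepsilon+1/m$. We repeatedly use $s'(\ell+\xi)\le e^{|\xi|}w(1-w)$.

*The exact transition.* Since $\mathbb E_MW'=w$,
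$$\mathbb E_M\Psi(W')-\Psi(w)=\tfrac\varepsilon2\,\mathbb E_M\big[\varphi(W')-\varphi(w)-\varphi'(w)(W'-w)\big].$$
The bracket is $O((W'-w)^2)$. Outcomes with no move, or with at least two moves, contribute $O(\varepsilon^2)w^2(1-w)^2$ to its mean.

A single move with parameters $(a_i,R_i)$ has probability $ha_i\big(w+\frac1{R_i-1}\big)(1+O(\omega))$. It changes $\ell$ by $\lambda_i+O(\omega)$. Summing over tokens gives
$$\mathbb E_M\Psi(W')-\Psi(w)=\tfrac{\varepsilon^2}2\big[G\varphi(w)+O(\omega)w^2(1-w)^2\big].\tag{9}$$

*The factorization error.* Let $H(v)=\mathbb E_{F_v}\Psi(W')$. The remainder formula for linear interpolation gives, for some $v\in(0,1)$,
$$H(w)-\mathbb E_M\Psi(W')=-\tfrac12w(1-w)H''(v).$$
Put $f=\Psi\circ s$. Each $\Delta_j$ has total mass zero, so
$$H''(v)=\sum_{j\ne j'}\ \sum_{b,b'}\Delta_j(b)\Delta_{j'}(b')\;\mathbb E\,\nabla_{jb}\nabla_{j'b'}f(\ell+\xi).$$
Here $b,b'$ range over moves. The operator $\nabla_{jb}$ is the finite difference corresponding to token $j$ moving to $b$ instead of staying. The variable $\xi$ is the change in log-odds when $j,j'$ stay and the other tokens follow $F_v$.

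We have $\mathbb E|\xi|e^{|\xi|}=O(\varepsilon)$ and $|f''|+|f'''|\le Cs'$. So replacing $\xi$ by $0$ and $f$ by $s$ costs $O(\varepsilon^3)w(1-w)$. Replacing the token parameters by those of the list, and adding the terms $j=j'$, costs $O(\omega\varepsilon^2)w(1-w)$. Hence
$$H''(v)=\varepsilon^2\big[A^2s(\ell)+O(\omega)w(1-w)\big].\tag{10}$$

Combining (9), (10) and (1),
$$\mathbb E_{F_w}\Psi(W')-\Psi(w)\ge\tfrac{\varepsilon^2}2\,w^2(1-w)^2\,(c_0-C\omega),$$
where $c_0$ is the constant in (1). Neither $c_0$ nor $C$ depends on $\tau$. The right side is therefore nonnegative for small $\tau,\eta$ and large $m$.

**Step 5: conclusion.** Optional stopping gives $\mathbb E\Psi(W_{n_-\wedge\sigma})\ge\Psi(w)$. Since $|\varphi(w)|\le Cw(1-w)$, Step 3 shows that $\hat y(Z_{n_+})=y^+$ with probability at least $\Psi(w)$ minus a negligible term.

By Step 2 and (7), the same bound holds for the probability that the CSBM chain from $x^0$ ends at $y^+$. Flip invariance and (2) now give (6).

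Since $\varepsilon\ge e^{-cm}$, taking $c$ small in (6) ensures $w_{\rm new}\ge w_0$. The induction therefore continues. It starts at $w=\frac12$ in (a) and at $w=w^*$ in (b), and yields
$$\mathrm{TV}(q^l,\pi_1)\le e^{-c_1\varepsilon l}+\frac{e^{-c_2m}}{c_1\varepsilon}+e^{-m/30}.$$
The marginals of $q^l$ are within $e^{-m/30}$ of $p_0,p_1$.

For (a), take $m=\lfloor D/5\rfloor$ and $q^\dagger=\pi_1$. For (b), take $j_0$ independent copies, where $(w^*)^{j_0}\le\delta$, with $m=\lfloor D/(5j_0)\rfloor$ and $q^\dagger=\pi_1^{\otimes j_0}$. In both cases, pad to dimension $D$ and use (P). ∎

**Remark B.3 (Full support).** Fix $D$ and $N$. A half-step is continuous in the training coupling and in the initial law, uniformly near the compact set in the inductive claim. Indeed, bridges have full support at interior times, and both sources have mass bounded below. The induction has slack in both of its estimates. It therefore survives mixing the marginals of each factor with a sufficiently small multiple of the uniform law, with a weight that may depend on $D$.

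### B.3. Proof of Theorem 3.2

Here $\Gamma$ denotes a quantity $e^{CD}$ whose constant may change from line to line. We may assume that $N$ exceeds a large constant. Let $\bar n=\lfloor(N+1)/2\rfloor$. The bridge probabilities at this time satisfy
$$b_z(x,y)=\frac{K_{t_{\bar n}}(x,z)K_{1-t_{\bar n}}(z,y)}{K(x,y)}\ge\frac1\Gamma.\tag{11}$$
Let $\mathcal I(\pi)$ be the endpoint law of the exact Markovian projection of $r^\pi$. Let $I(\pi)$ be the conditional mutual information $I(X;Y\mid Z_{\bar n})$ under $r^\pi$.

**Step 1: descent.** Let $\mathsf m$ be the Markovian projection of $r^\pi$. Let $\mathsf k$ be the reference path measure with counting measure as its initial law. The function $\log(\mathsf m/\mathsf k)$ is a sum of functions of consecutive states, so
$$J(\pi)=\mathrm{KL}(r^\pi\|\mathsf k)=\mathrm{KL}(r^\pi\|\mathsf m)+\mathrm{KL}(\mathsf m\|\mathsf k).$$
Apply data processing to each term. Since $X$ and $Y$ are independent given $Z_{\bar n}$ under $\mathsf m$,
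$$J(\pi)\ge I(\pi)+J(\mathcal I(\pi)).\tag{12}$$

**Step 2: an error bound.** Fix $z$. By (11) and Pinsker's inequality, the law of $(X,Y)$ given $Z_{\bar n}=z$ is within $\Gamma\sqrt{I(\pi)}$ of a product law. Dividing by $b_z$ and normalizing shows that $\pi$ is within $\Gamma\sqrt{I(\pi)}$ of a coupling $f(x)K(x,y)g(y)$. That coupling minimizes $J$ for its own marginals.

We have $|J(\pi)-J(\pi')|\le\Gamma\,\mathrm{TV}(\pi,\pi')^{1/2}$. The same type of bound holds for the optimal value as a function of the marginals. Indeed, gluing with maximal couplings changes the marginals of any coupling at a total variation cost no larger than their change. Thus, if the marginals of $\pi$ are within $e$ of $p_0,p_1$,
$$J(\pi)-J(q^*)\le\Gamma\big(I(\pi)^{1/4}+\sqrt e\big).\tag{13}$$

**Step 3: the error of one pass.** We claim that, from any common initial law, the chains $F^\pi$ and $M^\pi$ are within $\Gamma\sqrt h$ in total variation.

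Given $Y$, tokens move independently, each with probability at most $Ch/(1-t_n)$. The two kernels have the same one-token marginals, so their distance is at most $CD^2h^2/(1-t_n)^2$. Summing over $t_n\le1-\sqrt h$ gives $CD^2\sqrt h$.

In each of the remaining $O(h^{-1/2})$ steps, bound the distance by the expected number of moving tokens. Its mean under $r^\pi$ is at most $CDh$. By (11), from time $\bar n$ onward the marginals of $M^\pi$, from any initial law, are at most $\Gamma$ times those of $r^\pi$. The claim follows.

**Step 4: the marginals.** For $n<\bar n$, fact (B) shows that $M_n^\pi$ dominates the $D$-th tensor power of a matrix with diagonal entries $1-Ch$ and off-diagonal entries $h/C$. All entries of $M_0^\pi\cdots M_{\bar n-1}^\pi$ are therefore at least $1/\Gamma$. So the exact end-to-end kernel contracts total variation by a factor $1-1/\Gamma$.

Each $q^l$ has one exact marginal. Let $e_l$ be the error of the other. The exact kernel maps the inexact marginal to the exact one, so
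$$e_{l+1}\le(1-1/\Gamma)e_l+\Gamma\sqrt h,\qquad e_0=0.$$
Hence $e_l\le\Gamma\sqrt h$ and $\mathrm{TV}(q^{l+1},\mathcal I(q^l))\le\Gamma\sqrt h$.

**Step 5: conclusion.** Put $g_l=J(q^l)-J(q^*)$, so that $|g_l|\le\Gamma$. With $\theta=\Gamma h^{1/4}$, the previous steps give
$$g_{l+1}\le g_l-I(q^l)+\theta,\qquad g_l\le\Gamma I(q^l)^{1/4}+\theta .$$
Whenever $g_l>\Gamma(2\theta)^{1/4}+\theta$, it decreases by at least $\theta$. It never increases by more than $\theta$. Thus $g_l\le\Gamma h^{1/16}$ for all $l\ge\Gamma h^{-1/4}$.

Correct the marginal of $q^l$ at total variation cost $e_l$. The identity $J(\pi)-J(q^*)=\mathrm{KL}(\pi\|q^*)$ and Pinsker's inequality finish the proof. ∎

### B.4. Proof of Corollary 3.3

The upper bound follows from Theorem 3.2. For the lower bound, Theorem 3.1(a) excludes $CD\le N\le e^{cD}$. If $N_0\le N<CD$, with $N_0$ a large constant, apply it in dimension $\lfloor N/C\rfloor$ and pad.

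For $N<N_0$, consider two tokens with $p_0=\delta_{00}$ and $p_1=\frac12(\delta_{00}+\delta_{11})$. At the last forward transition, both targets have posterior probability bounded below, uniformly over states and training couplings. So the output is $01$ or $10$ with probability at least some $c(N_0)>0$.

Take $\lfloor D/2\rfloor$ independent copies. By (P), every forward iterate gives exponentially small mass to the support of $q^*$. ∎

### B.5. Proof of Theorem 3.4

Each Markovian transition now changes at most one fixed token, so it is already factorized. Hence $q^{l+1}=\mathcal I(q^l)$, and the marginals are preserved.

After $D$ transitions the bridge probabilities are given by (11) with time $\frac12$. Therefore (12) and (13) hold with $e=0$. For $g_l=\mathrm{KL}(q^l\|q^*)$ they give $g_{l+1}\le g_l-(g_l/\Gamma)^4$, so $g_l\downarrow0$. ∎

### B.6. Proof of Theorem 3.5

**Step 1: thinning the midpoint.** Let $\vartheta<1$ be the largest probability that a one-token bridge gives to a symbol at time $\frac12$. Choose $\gamma\in(0,\frac12)$ with $e^{2\gamma}S^\gamma\vartheta<1$.

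For a block of $m$ tokens, draw $S^{m-\lceil\gamma m\rceil}$ independent uniform codewords $z_i\in\mathbb S^m$, and set
$$\widetilde K(x,y)=S^{\lceil\gamma m\rceil}\sum_iK_{1/2}(x,z_i)K_{1/2}(z_i,y).$$
The ratio $\widetilde K(x,y)/K(x,y)$ has mean one. It is a sum of independent terms in $[0,S^{\gamma m+1}\vartheta^m]$. By Chernoff's inequality, it deviates from one by more than $e^{-\gamma m}$ with probability at most
$$2\exp\Big(-\frac{(e^{2\gamma}S^\gamma\vartheta)^{-m}}{3S}\Big).$$
A union bound over the $S^{2m}$ pairs gives, for each large $m$, a codebook with
$$|\widetilde K(x,y)/K(x,y)-1|\le e^{-\gamma m}\qquad\text{for all }x,y.\tag{14}$$
Storing the index of a codeword leaves $\lceil\gamma m\rceil$ tokens of the block free.

**Step 2: growing blocks.** Put $u=\lceil C\log(D/\delta)\rceil$ and $m_1=\lceil4u/\gamma\rceil$. Write $q^*(y|x)\propto K(x,y)g(y)$.

If $D\le m_1+u$, sample $y_1,\dots,y_D$ in order, overwriting the tokens of $x$. This is Markov, because the conditional law of $y_j$ given $x$ and $y_{<j}$ does not involve $x_{<j}$. It uses $D=O(u)$ transitions.

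Otherwise, split the tokens into blocks of sizes $m_1$ and
$$m_j=\lfloor\gamma(m_1+\dots+m_{j-1})/4\rfloor,\qquad j\ge2.$$
Truncate the last block, and merge it with its predecessor if it has fewer than $u$ tokens. There are $b=O(\log D)$ blocks, and
$$u\le m_j\le\tfrac\gamma2(m_1+\dots+m_{j-1})\qquad(j\ge2).\tag{15}$$
Replace $K$ by the product of the block kernels $\widetilde K$, keeping $g$. By (14), each normalized row changes by $O(be^{-\gamma u})$ in total variation.

**Step 3: a Markov chain of block updates.** Replace the blocks of $x$ by codewords in the order $1,\dots,b$. Then replace the codewords by blocks of $y$ in the order $b,\dots,1$.

The weight of such a path is a product of nonnegative transition weights and $g(y)$. Normalizing by backward sums gives a Markov chain whose endpoint kernel is the modified one from Step 2. Each transition changes one block and depends only on the current contents of the blocks.

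**Step 4: factorized implementation.** Every deterministic map on $\mathbb S^D$ is a factorized kernel. We store codewords by their indices.

Update the first block one token at a time, as in Step 2. This is possible because its weights are products of one-token kernels, times a function of the new block and the other blocks. One deterministic step converts between a codeword and its index. The two updates of the first block take $2m_1+2$ transitions in total.

Whenever a block $j\ge2$ is updated, blocks $1,\dots,j-1$ are stored as indices. By (15), at least $2m_j$ tokens are free. Use one transition to fill them with independent uniform symbols. Use a second, deterministic transition to convert these symbols into the required update.

The update has at most $S^{m_j}$ outcomes, and the free tokens take at least $S^{2m_j}$ equally likely values. Rounding the probabilities therefore costs at most $S^{-m_j}\le S^{-u}$ in total variation.

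Altogether we use at most $2m_1+2+4b=O(\log(D/\delta))$ transitions. The total error is $O\big(b(e^{-\gamma u}+S^{-u})\big)$, which is at most $\delta$ when the constant in $u$ is large enough. ∎
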